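# Optimal Tube Size and Existence of Robust Control Contraction Metrics for Lifted Koopman Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube model predictive control (MPC) in a lifted Koopman space treats the model residual as a disturbance and rejects it by feedback. This paper determines how thin the tube can be, over all finite dictionaries and all feedback laws. We consider models that are affine in the lifted state, with a linear state read-out, convex lifted constraints, and a convex disturbance set that contains the residuals in its interior. The tube must hold around every admissible trajectory of the disturbed model, as it does under a robust control contraction metric (RCCM). For every continuous plant and compact convex operating set, the optimal radius equals the distance from the plant's mean responses under vanishing noise to its trajectories. It is zero if and only if the plant can track approximate trajectories and its dynamics preserve convex combinations of admissible trajectories with a common infinite input past. For analytic, accessible plants with bounded Jacobians, the second condition holds on all operating sets exactly when the plant is a system that forgets its initial state, in cascade with a linear system. If the forgetting is exponential on an invariant set and the plant has its own contraction metric, we construct lifted RCCMs with arbitrarily thin tubes, using input delays and polynomial input features.

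## I. Introduction

Koopman models replace a nonlinear plant by a higher-dimensional system that is affine in its state. Bilinear versions can represent control-affine dynamics accurately [1], and error bounds for them support robust controller design [2]. Tube MPC [3] is a natural way to handle the remaining error [4]. De Jong and Lazar [5] develop this approach for bilinear models, with an RCCM [6] imposed directly in the lifted space; see also [7]. They assume that the certificate exists, find the learned tube conservative, and propose better sampling as a remedy. Higuchi and Sato [8] instead reproject every prediction onto the original state space. These works leave a basic question open: for which plants can a richer dictionary and a better metric make the lifted tube thin?

The known obstructions mainly concern exact representations. Multiple limit sets obstruct continuous one-to-one linear immersions [9]. Exact linear and bilinear embeddings of control systems require special structure [10], [11]. Brunton et al. [12, Sec. 5.2] give an example in which lifting creates an uncontrollable unstable mode, and an open-loop stable lifted model cannot match the linearization at an unstable equilibrium [13]. These results do not bound what an inexact model can achieve once feedback rejects its error. In the other direction, state-affine systems approximate systems with fading memory [14], [15], but this excludes unstable plants.

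Our starting point is that a lifted model with a convex disturbance set also describes averages of plant trajectories that share an input. The duality between observables and ensembles behind this is classical; see, e.g., [16]. A tube forces the plant to follow these averages, whatever the dictionary. We show that this is the only obstruction. The contributions are as follows.

- **(C1)** For every continuous plant, we give an exact formula for the optimal tube radius over the model class of Section II (Theorem 1).
- **(C2)** We bound this radius from both sides by an explicit Jensen gap and characterize when it vanishes (Theorem 2). Near a stabilizable equilibrium with a quadratic nonlinearity along an unstable direction, no dictionary improves on Jacobian linearization by more than a constant factor (Corollary 1).
- **(C3)** We classify the analytic, accessible plants with bounded Jacobians whose gap vanishes on all operating sets (Theorem 3).
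- **(C4)** We construct lifted RCCMs with arbitrarily thin tubes for plants that forget their initial state. We do the same for exponentially forgetting systems that drive a possibly unstable linear system, provided the plant has a contraction metric (Theorem 4).

*Scope:* The lower bounds cover the models of [5], together with delay coordinates and arbitrary continuous input dependence. They do not cover nonlinear decoders or reprojection. The constructions use the true dynamics, are not affine in the input, and make no attempt to keep the dimension small. The construction in Theorem 1 gives the tube property only, whereas Theorem 4 gives a contraction certificate.

Section II defines models and tubes. Section III computes the optimal radius, Section IV gives the classification, and Section V constructs metrics. Section VI treats the benchmark of [5], and Section VII concludes.

### Notations and basic definitions

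We write $|\cdot|$ for the Euclidean norm, $|v|_M^2:=v^\top Mv$, and $\mathbb X_r$ for the closed $r$-neighborhood of a set $\mathbb X$. The projection onto a closed convex set $\mathbb X$ is $\Pi_{\mathbb X}$. A *word* $\alpha$ is a finite input sequence, of length $|\alpha|$, and $f_\alpha(x)$ is the state reached from $x$ by applying it from left to right. For a nondecreasing function, $\Gamma(\delta+)$ is the right limit. The supremum of an empty family of nonnegative numbers is zero.

## II. Preliminaries on Lifted Models and Tubes

This section defines the models under study and relates their tubes to RCCMs. The plant is

$$x_{k+1}=f(x_k,u_k),\tag{1}$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous. An *operating set* is a product $\mathbb X\times\mathbb U$ of nonempty compact convex sets. A trajectory is *admissible* if it lies in this set. A *backward trajectory* is one defined for all negative times.

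### A. Lifted models

Let $\mathcal H_\tau$ be the compact set of admissible histories $\chi=(x_{-\tau},u_{-\tau},\dots,u_{-1},x_0)$, so that $\mathcal H_0=\mathbb X$. If $u\in\mathbb U$ and $f(x_0,u)\in\mathbb X$, we call $(\chi,u)$ an *admissible step* and denote the shifted history by $\chi^+$.

**Definition 1 (Lifted model).** A lifted model on $\mathbb X\times\mathbb U$ consists of:

1. a delay $\tau\ge0$, a continuous map $\phi:\mathcal H_\tau\to\mathbb R^{n_z}$, and a matrix $C$ with $C\phi(\chi)=x_0$;
2. dynamics $F(z,u)=A(u)z+b(u)$, with $A$ and $b$ continuous;
3. a compact convex set $\mathbb W$ whose interior contains the residual $\phi(\chi^+)-F(\phi(\chi),u)$ of every admissible step;
4. a convex constraint set $\mathbb Z$ with $\phi(\mathcal H_\tau)\subseteq\mathbb Z\subseteq\{z:Cz\in\mathbb X\}$.

Bilinear Koopman models are the case where $\tau=0$ and $A,b$ are affine. A *reference* is a finite sequence satisfying

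$$\bar z_{k+1}=F(\bar z_k,\bar u_k)+\bar w_k,\qquad \bar z_0=\phi(\chi),\qquad(\bar z_k,\bar u_k,\bar w_k)\in\mathbb Z\times\mathbb U\times\mathbb W,\tag{2}$$

for some $\chi\in\mathcal H_\tau$. Its *output* is the history $\chi$ continued by $(C\bar z_k,\bar u_k)$. Disturbed references are the relevant ones in [5], where the optimized initial states form a trajectory of the disturbed model.

For a finite state and input sequence $(p,v)$, define

$$d(p,v):=\inf\ \max_k\max\{|x_k-p_k|,|u_k-v_k|\},$$

where the infimum is over all trajectories of (1) of the same length.

**Definition 2 (Tube radius).** The tube radius of a lifted model is the supremum of $d$ over the outputs of its references. The *optimal radius* $r^*(\mathbb X,\mathbb U)$ is the infimum of the tube radius over all lifted models.

The definition places no restriction on how the tracking input is found. A lower bound on $r^*$ therefore holds for every ancillary controller.

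### B. Tubes from contraction metrics

Let $F$ be continuously differentiable, and put $B:=\partial F/\partial u$. An *RCCM on $\mathbb D\subseteq\mathbb R^{n_z}$* is a pair of continuous matrix functions $M\succ0$ and $K$, with constants $\rho\in(0,1)$ and $\nu,c>0$, such that

$$|(A(u)+B(z,u)K(z))\delta z+\delta w|^2_{M(F(z,u)+w)}\le\rho^2|\delta z|^2_{M(z)}+\nu|\delta w|^2,\tag{3}$$

$$\max\{|C\delta z|,|K(z)\delta z|\}\le c\,|\delta z|_{M(z)}\tag{4}$$

for all $z\in\mathbb D$, all $u$ in the model's input set, all $w\in\mathbb W$, and all $\delta z,\delta w$. By a Schur complement, (3) is the contraction inequality of [5] with $1-\alpha=\rho^2$. The *certified radius* is

$$r:=c\,\delta_{\max},\qquad\delta_{\max}:=\frac{\sqrt\nu\,\operatorname{diam}\mathbb W}{1-\rho}.$$

We call $\mathbb D$ *robustly invariant* if it contains $F(z,u)+w$ for all these $z,u,w$.

**Lemma 1.** Consider a lifted model on $\mathbb X'\times\mathbb U'$, with lifted histories $\mathcal M:=\phi(\mathcal H_\tau)$ and an RCCM on $\mathbb D$ of certified radius $r$. Let $\mathbb X_r\cup f(\mathbb X_r\times\mathbb U_r)\subseteq\mathbb X'$ and $\mathbb U_r\subseteq\mathbb U'$. Suppose that either

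- (a) $\mathbb D$ is robustly invariant and contains $\mathcal M$, or
- (b) $\mathbb D$ contains every $z$ with $Cz\in\mathbb X_r$ that is within Riemannian distance $\delta_{\max}$ of $\mathcal M$.

Then the restriction of the model to $\mathbb X\times\mathbb U$, with $\mathbb Z=\{z:Cz\in\mathbb X\}$, has tube radius at most $r$, achieved by causal feedback. In particular, $r\ge r^*(\mathbb X,\mathbb U)$.

*Proof.* We use the standard path argument [5]–[7]. Start the plant from the initial history of the reference, and let $z_k$ be its lifted history. We construct paths $\gamma_k$ from $\bar z_k$ to $z_k$ of length less than $\delta_{\max}$, with $\gamma_0$ constant.

In case (a), $\gamma_k$ lies in $\mathbb D$ by the recursion below. In case (b), it lies in $\mathbb D$ as long as $C\gamma_k\in\mathbb X_r$. By (4) and the length bound, $C\gamma_k$ cannot reach the boundary of $\mathbb X_r$, so again $\gamma_k$ lies in $\mathbb D$.

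Set $v_k(t):=\bar u_k+\int_0^tK(\gamma_k)\gamma_k'$ and apply $u_k:=v_k(1)$. By (4), $|x_k-C\bar z_k|\le r$ and $|v_k(t)-\bar u_k|\le r$. The plant's step is therefore admissible in $\mathbb X'\times\mathbb U'$, with some residual $w_k\in\mathbb W$. Define

$$\gamma_{k+1}(t):=F(\gamma_k(t),v_k(t))+(1-t)\bar w_k+tw_k.$$

By (3), its length is less than $\rho\delta_{\max}+\sqrt\nu\operatorname{diam}\mathbb W=\delta_{\max}$. ∎

Case (b) shows that the lower bounds below also apply to certificates imposed only on a tube around the lifted manifold.

## III. The Optimal Tube Radius

This section expresses $r^*$ in terms of the plant alone.

### A. An exact formula

An *$\eta$-ensemble* consists of deterministic inputs $u_0,\dots,u_{N-1}\in\mathbb U$ and random states $\xi_0,\dots,\xi_N\in\mathbb X$, each taking finitely many values, such that $\xi_0$ is deterministic and

$$\mathbb E\,|\xi_{k+1}-f(\xi_k,u_k)|\le\eta\quad\text{for all }k.$$

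The horizon $N$ is arbitrary. Write $m_k:=\mathbb E\,\xi_k$ for the mean.

**Theorem 1 (Optimal radius).** For every continuous plant and every operating set,

$$r^*(\mathbb X,\mathbb U)=\lim_{\eta\downarrow0}\ \sup_{\eta\text{-ensembles}}d(m,u).\tag{5}$$

The infimum $r^*$ is approached by models with $\tau=0$ in which $\mathbb Z$ is $\{z:Cz\in\mathbb X\}$ intersected with one half-space. If $f(\mathbb X\times\mathbb U)\subseteq\mathbb X$, the half-space can be omitted.

*Proof.* Denote the right side of (5) by $\varrho$. Below, $o(1)$ tends to zero with $\eta$, uniformly over ensembles and times. The *defect* of a window $(p_0,v_0,\dots,p_j)$ in the operating set is $\sum_i|p_{i+1}-f(p_i,v_i)|$. We use two facts.

- (F1) By compactness, a window of fixed length with small defect is close to an admissible trajectory. By Markov's inequality, a bounded function of such a window that tends to zero with the defect has expectation $o(1)$.
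- (F2) Let $x^\circ$ be the plant trajectory from $\xi_0$ under the ensemble's input. By uniform continuity and induction, $\mathbb E|\xi_k-x_k^\circ|=o(1)$ on every bounded range of $k$.

*Step 1: $r^*\ge\varrho$.* Fix a lifted model. Ensembles with $N\le\tau$ have $d(m,u)=o(1)$ by (F2), so let $N>\tau$. For small $\eta$, admissible steps exist by (F1). Their residuals form a compact set $\mathcal R$, and $\operatorname{conv}\mathcal R$ is a compact subset of the interior of $\mathbb W$.

For $k\ge\tau$, let $\chi_k\in\mathcal H_\tau$ be a history nearest to $(\xi_{k-\tau},u_{k-\tau},\dots,\xi_k)$. Set

$$\bar z_k:=\mathbb E\,\phi(\chi_k)\in\mathbb Z.$$

By (F1), $C\bar z_k=m_k+o(1)$, and the expected distance from $\phi(\chi_{k+1})-F(\phi(\chi_k),u_k)$ to $\mathcal R$ is $o(1)$. The input is deterministic and $F$ is affine in $z$. Hence

$$\operatorname{dist}\big(\bar z_{k+1}-F(\bar z_k,u_k),\ \operatorname{conv}\mathcal R\big)=o(1).$$

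Let $\chi^\circ\in\mathcal H_\tau$ be nearest to the first $\tau$ steps of $x^\circ$. By (F1) and (F2), $\mathbb E|\chi_\tau-\chi^\circ|=o(1)$. Replacing $\bar z_\tau$ by $\phi(\chi^\circ)$ thus changes the first disturbance by $o(1)$.

For small $\eta$, all disturbances lie in $\mathbb W$. We have then obtained a reference whose output is within $o(1)$ of $(m,u)$. The model's tube radius is therefore at least $\varrho$.

*Step 2: a model.* Fix a closed ball $\mathbb B\supseteq\mathbb X\cup f(\mathbb X\times\mathbb U)$, and define

$$\hat f:=\Pi_{\mathbb B}\circ f,\qquad\Theta(x):=(x,\operatorname{dist}(x,\mathbb X)),\qquad\bar\Theta:=\max_{\mathbb B}|\Theta|.$$

Given $\eta\in(0,1)$, choose $T$ with $(3\bar\Theta+1)(1-\eta)^T\le\eta/2$, and put $\varepsilon:=\eta/(4T+4)$.

By uniform continuity, there are a finite set $\mathcal N\subset\mathbb U$ and a continuous partition of unity $(\psi_v)_{v\in\mathcal N}$ on $\mathbb U$ with the following property. Take $x\in\mathbb B$ and a word $\alpha$ of length at most $T$, and replace any of its letters $u$ by letters $v$ with $\psi_v(u)>0$. Then $\Theta(\hat f_\alpha(x))$ changes by at most $\varepsilon$.

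Index the blocks of $z$ by the words $\beta$ over $\mathcal N$ with $|\beta|\le T$, and set

$$\phi_\beta(x):=\Theta(\hat f_\beta(x)),\qquad F_\beta(z,u):=\begin{cases}(1-\eta)\sum_v\psi_v(u)z_{v\beta},&|\beta|<T,\\0,&|\beta|=T.\end{cases}$$

The matrix $C$ reads the first $n$ entries of the block $z_\emptyset$. The half-space in $\mathbb Z$ requires the last entry of $z_\emptyset$ to be at most $\eta$. Take

$$\mathbb W:=\eta\operatorname{conv}\phi(\mathbb X)+\{e:\ |e_\beta|\le2\varepsilon\text{ if }|\beta|<T,\ \ |e_\beta|\le\bar\Theta+1\text{ if }|\beta|=T\}.$$

The residual of an admissible step equals $\eta\phi(x^+)+e$, where $|e_\beta|\le\varepsilon$ for $|\beta|<T$ and $|e_\beta|\le\bar\Theta$ for $|\beta|=T$. It thus lies in the interior of $\mathbb W$.

*Step 3: its references are close to ensemble means.* Write $\bar w_k=\eta\int\phi\,d\pi_k+e_k$, where $\pi_k$ is a finitely supported probability measure on $\mathbb X$. Define a Markov chain with $\zeta_0=C\bar z_0$. With probability $1-\eta$, let $\zeta_{k+1}=\hat f(\zeta_k,\bar u_k)$. Otherwise, draw $\zeta_{k+1}$ from $\pi_k$.

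Unroll both $\bar z_{k,\emptyset}$ and $\mathbb E\,\Theta(\zeta_k)$ over $\min\{k,T\}$ steps, and compare terms.

- For $j<\min\{k,T\}$, the disturbance at time $k-1-j$ contributes $(1-\eta)^j$ times an average of its blocks of length $j$. The chain's last restart at that step contributes
 $$\eta(1-\eta)^j\int\Theta(\hat f_{\bar u_{k-j}\cdots\bar u_{k-1}})\,d\pi_{k-1-j}.$$
 These terms differ by at most $(1-\eta)^j(\eta+2)\varepsilon$, and the differences sum to at most $(2T+1)\varepsilon$.
- If $k\le T$, the remaining terms come from $\zeta_0$ and differ by at most $\varepsilon$.
- If $k>T$, they differ by at most $(3\bar\Theta+1)(1-\eta)^T$, because the blocks of length $T$ of $\bar z_{k-T}$ have norm at most $2\bar\Theta+1$.

Consequently,

$$|\bar z_{k,\emptyset}-\mathbb E\,\Theta(\zeta_k)|\le\eta.$$

The half-space constraint now gives $\mathbb E\operatorname{dist}(\zeta_k,\mathbb X)\le2\eta$. If $\mathbb X$ is invariant, this holds without the constraint, since $\zeta_k\in\mathbb X$.

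Put $\xi_k:=\Pi_{\mathbb X}\zeta_k$. Then $|m_k-C\bar z_k|\le3\eta$, and

$$\mathbb E|\xi_{k+1}-f(\xi_k,\bar u_k)|\le\eta\operatorname{diam}\mathbb B+2\eta+\mathbb E|\hat f(\zeta_k,\bar u_k)-\hat f(\xi_k,\bar u_k)|=o(1).$$

Every output is thus within $3\eta$ of the mean of an $o(1)$-ensemble. Letting $\eta\downarrow0$ gives $r^*\le\varrho$. ∎

### B. The Jensen gap

Two simpler quantities control (5). The first is the *Jensen gap*

$$\Delta(\mathbb X,\mathbb U):=\sup\Big|\sum_i\theta_ix_1^i-f\Big(\sum_i\theta_ix_0^i,u_0\Big)\Big|.\tag{6}$$

The supremum is over convex weights $\theta_i$ and finitely many admissible trajectories $(x_k^i)_{k\le1}$ with a common input $(u_k)_{k\le0}$. The gap measures nonlinearity only between states that an infinitely long common input has failed to merge.

The second is the *tracking modulus* $\Gamma(\delta)$. It is the supremum of $d(p,v)$ over sequences in $\mathbb X\times\mathbb U$ with $|p_{k+1}-f(p_k,v_k)|\le\delta$ for all $k$. We call the plant *trackable* on the operating set if $\Gamma(0+)=0$.

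Finally, let $\mu(r)$ be the maximum of $|f(x,u)-f(x',u')|$ over $(x,u)\in\mathbb X\times\mathbb U$, $|x-x'|\le r$ and $|u-u'|\le r$. This function is continuous, and $\mu(0)=0$.

**Theorem 2 (Criterion for thin tubes).** For every continuous plant and every operating set,

$$\Gamma(0+)\le r^*\le\Gamma(\Delta+),\qquad\Delta\le r^*+\mu(r^*).$$

In particular, $r^*=0$ if and only if the plant is trackable and $\Delta=0$. If $\mu(r)\le Lr$ and $\Gamma(\delta)\le\gamma\delta$ for all $r,\delta>0$, then

$$\frac{\Delta}{1+L}\le r^*\le\gamma\Delta.\tag{7}$$

*Proof.* Let $\mathcal E(\eta)$ be the supremum of $|m_{k+1}-f(m_k,u_k)|$ over $\eta$-ensembles and times. We first show that $\mathcal E(0+)=\Delta$.

Take trajectories and weights as in (6), and a horizon $N\ge2$. Draw $\sigma$ uniformly from $\{1,\dots,N-1\}$, and independently draw an index $I$ with law $\theta$. Set

$$\xi_k:=x^1_{k-N+1}\ \text{ for }k<\sigma,\qquad\xi_k:=x^I_{k-N+1}\ \text{ for }k\ge\sigma.$$

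This is an ensemble with $\eta=\operatorname{diam}\mathbb X/(N-1)$. Its last step realizes the expression in (6). Hence $\mathcal E(0+)\ge\Delta$.

Conversely, take $\eta_j$-ensembles with $\eta_j\to0$, and times $k_j$ at which the error tends to $\mathcal E(0+)$. If $k_j$ has a bounded subsequence, this limit is zero by (F2).

Otherwise, shift $k_j$ to time zero and pad the missing past arbitrarily. Along a subsequence, the inputs converge pointwise, and the laws of $(\xi_k)_{k\le1}$ converge weakly on the compact product space. The limit law satisfies $\mathbb E|\xi_{k+1}-f(\xi_k,u_k)|=0$ for all $k\le0$. It is therefore carried by the compact set of admissible trajectories with the limit input. Its mean $(m_0,m_1)$ is a finite convex combination of pairs $(x_0^i,x_1^i)$ from that set. Thus $\mathcal E(0+)\le\Delta$.

Ensemble means lie in $\mathbb X$, so (5) gives $r^*\le\Gamma(\Delta+)$. Deterministic sequences are ensembles, so $r^*\ge\Gamma(0+)$. Finally, $d(m,u)<r$ implies $|m_{k+1}-f(m_k,u_k)|\le r+\mu(r)$. This gives $\Delta\le r^*+\mu(r^*)$, and the remaining claims follow. ∎

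If the plant itself satisfies (3)–(4) for all states, inputs and disturbances, the proof of Lemma 1 gives $\Gamma(\delta)\le\gamma\delta$ by causal feedback. The upper bound in (7) is then also approached by causal feedback.

**Corollary 1 (Unstable equilibria).** Let $f$ be $C^2$, with $f(0,0)=0$ and stabilizable linearization $(J_0,G_0)$. Let $E^u$ be the spectral subspace of $J_0$ for the eigenvalues of modulus greater than one. Suppose that $\partial_x^2f(0,0)[v,v]\ne0$ for some $v\in E^u$. Then there are $c_1,c_2>0$ such that, for centered balls $\mathbb X,\mathbb U$ of sufficiently small radius $R$,

$$c_1R^2\le r^*(\mathbb X,\mathbb U)\le c_2R^2.$$

Jacobian linearization attains the upper bound.

*Proof.* The strong unstable manifold theorem [17] gives a local $C^1$ graph over $E^u$, tangent to $E^u$ at zero. Each of its points $x_0$ has a zero-input backward trajectory with $|x_k|\le c_0|x_0|$.

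Choose $x_0=tv+o(t)$ on this graph, with $t$ a small fixed multiple of $R$. The trajectory is then admissible up to time one. Averaging it with the equilibrium gives

$$\Delta\ge\big|\tfrac12f(x_0,0)-f(\tfrac12x_0,0)\big|=\tfrac18t^2\,|\partial_x^2f(0,0)[v,v]|+o(t^2).$$

Theorem 2 and local Lipschitz continuity give the lower bound.

For the upper bound, take $\phi(x)=x$, $F(z,u)=J_0z+G_0u$, and a ball $\mathbb W$ of radius $O(R^2)$. Apply $u=\bar u+K(x-\bar z)$, with $J_0+G_0K$ Schur stable. As long as $|e|\le R$, the error satisfies $e^+=(J_0+G_0K)e+O(R^2)$. For small $R$, it therefore remains $O(R^2)$. ∎

**Remark 1 (Proportional error bounds).** The lower bound persists if $\mathbb W$ is replaced by a bound $|w|\le c_x|z|+c_u|u|$, as in [2], which the residuals satisfy with a smaller $c_x$. Here $\tau=0$, $\phi(0)=0$ and $F(z,0)=Az$. Along the backward trajectory above, let $\bar z_k=\theta_k\phi(x_k)$, with $\theta_k$ decreasing slowly from $1$ to $1/2$. The disturbance is $\theta_k$ times the true residual, plus $(\theta_{k+1}-\theta_k)\phi(x_{k+1})$. It obeys the bound because $|\phi(x_{k+1})|\le(\|A\|+c_x)|\phi(x_k)|$.

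**Remark 2 (Reprojection).** Consider a predictor iterated in the original coordinates, as in [8]. If its prediction error and disturbance add up to at most $\delta$, its tube radius is at most $\Gamma(\delta)$. For a trackable plant with $\Delta>0$, reprojection therefore allows arbitrarily thin tubes, while no lifted model does.

## IV. Plants with Vanishing Jensen Gap

This section turns the condition $\Delta=0$ into a normal form. Write $J(x,u):=\partial f/\partial x$ and $G(x,u):=\partial f/\partial u$.

**Assumption 1.** The map $f$ is real analytic. Both $J$ and $G$ are bounded on $\mathbb R^n\times\mathbb U$ for every compact $\mathbb U$. For some $\ell$, the set reachable from any state in exactly $\ell$ steps has nonempty interior.

Let $V$ be the largest subspace on which $J(x,u)$ is independent of $(x,u)$ and which it maps into itself. With $J_0:=J(0,0)$, this is the unobservable subspace

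$$V=\bigcap_{j=0}^{n-1}\ \bigcap_{x,u}\ker\big((J(x,u)-J_0)J_0^j\big).$$

In linear coordinates $x=(s,y)$ with $V=\{s=0\}$, the plant reads

$$s^+=g(s,u),\qquad y^+=A_Vy+h(s,u).\tag{8}$$

The case $V=\{0\}$ is allowed.

**Theorem 3 (Classification).** Under Assumption 1, the following are equivalent.

- (i) $\Delta=0$ on every operating set.
- (ii) Any two bounded backward trajectories of (8) with the same bounded input have the same $s$-component.

Hence $r^*=0$ on every operating set if and only if (ii) holds and the plant is trackable on every operating set.

*Proof.* Under (ii), the points $x_0^i$ in (6) lie in one coset of $V$. The map $f(\cdot,u_0)$ is affine on that coset, so (i) holds.

Now assume (i). Take two bounded backward trajectories $x,x'$ with the same bounded input. Continue both with zero input, and put $v_k:=x_k'-x_k$. Fix a time $j$, a word $\alpha$ and an input $u$, and let $p:=f_\alpha(x_j)$ and $p':=f_\alpha(x_j')$.

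The trajectories leading to $p$ and $p'$, and their next step under $u$, are admissible in a sufficiently large operating set. Therefore

$$f(p+\theta(p'-p),u)=f(p,u)+\theta\big(f(p',u)-f(p,u)\big)\tag{9}$$

for $\theta\in[0,1]$. By analyticity, (9) holds for every real $\theta$.

We claim that $p'-p=v_i$, where $i=j+|\alpha|$. This is clear for the empty word. Suppose it holds for $\alpha$. Subtract from (9) the same identity for $(x_i,x_i',u_i)$. The left side is

$$f(p+\theta v_i,u)-f(x_i+\theta v_i,u_i),$$

which is bounded in $\theta$ because the Jacobians are bounded. The coefficient of $\theta$ on the right must vanish. Thus $f(p',u)-f(p,u)=v_{i+1}$, which proves the claim by induction.

Differentiating (9) at $\theta=0$ now gives $J(p,u)v_i=v_{i+1}$ for every $u$ and every $p$ reachable from $x_{i-\ell}$ in $\ell$ steps. These points form a set with nonempty interior, so the identity holds for all $p$ by analyticity.

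The span of the $v_i$ is therefore an invariant subspace on which $J$ is constant. It lies in $V$, which is (ii). The last statement follows from Theorem 2. ∎

**Example 1.** Both of the following plants satisfy Assumption 1 and are trackable by deadbeat feedback:

$$\begin{aligned}x_1^+&=\tfrac12x_1+u_1,&x_2^+&=2x_2+\sin x_1+u_2;\\x_1^+&=\tfrac12x_1+\sin x_2+u_1,&x_2^+&=2x_2+u_2.\end{aligned}$$

In the first, $s=x_1$ and (ii) holds, so tubes can be arbitrarily thin. In the second, $s=x_2$ and (ii) fails. Thin tubes are thus compatible with instability, but not with an unstable state that enters a nonlinearity.

## V. Existence of Lifted Robust Control Contraction Metrics

This section constructs certificates of the type assumed in [5]. Assumption 1 is not needed for the construction. For cascades, we use an exponential version of condition (ii).

**Assumption 2.** The plant has the form (8), with $g,h\in C^2$ and any matrix $A_V$.

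1. A compact convex set $\mathbb S$ satisfies $g(\mathbb S\times\mathbb U)\subset\operatorname{int}\mathbb S$.
2. For some $c_0$ and $\lambda\in(0,1)$, we have $\|\partial g_\alpha/\partial s\|\le c_0\lambda^{|\alpha|}$ on $\mathbb S$ for all words over $\mathbb U$.
3. On $\{x:s\in\mathbb S\}$, there are a bounded, uniformly positive definite, Lipschitz metric $M_0$ and a bounded continuous gain $K_0$ such that, for some $\rho_0<1$ and all $u\in\mathbb U$,

$$|(J+GK_0)\delta x|_{M_0(f(x,u))}\le\rho_0|\delta x|_{M_0(x)}.\tag{10}$$

**Theorem 4 (Existence of RCCMs).** Suppose that one of the following holds.

- (a) Each past input generates at most one admissible backward trajectory in $\mathbb X\times\mathbb U$, and $\rho\in(0,1)$.
- (b) Assumption 2 holds, $\mathbb X\subset\{x:s\in\mathbb S\}$, and $\max\{\lambda,\rho_0\}<\rho<1$.

Then there are $\nu,c$ with the following property. For every $\varepsilon>0$, some lifted model on $\mathbb X\times\mathbb U$, polynomial in $u$ and with $\mathbb W$ a ball of radius at most $\varepsilon$, has an RCCM with constants $(\rho,\nu,c)$ on a robustly invariant set containing $\phi(\mathcal H_\tau)$. The certified radius is $O(\varepsilon)$. In case (a), one can take $M=I$ and $K=0$.

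Case (a) is the classical fading-memory approximation [14], [15], recast as a certificate. The new case is (b), where $A_V$ may be unstable.

*Proof.* Fix $\rho_1<\rho_2<\rho$, with $\rho_1>0$ in case (a) and $\rho_1>\max\{\lambda,\rho_0\}$ in case (b). It suffices to obtain

$$|(A+BK)\delta z|_{M(F(z,u)+w)}\le\rho_2|\delta z|_{M(z)},\qquad M\preceq\bar mI,\tag{11}$$

together with (4), where $\bar m$ and $c$ are independent of $\varepsilon$. The Cauchy–Schwarz inequality then gives (3) with $\nu=\bar m/(1-\rho_2^2/\rho^2)$.

*Step 1: an exact input register.* Let $\omega=(\omega_1,\dots,\omega_T)$ list the last $T$ inputs, most recent first, so that $\omega^+=(u,\omega_1,\dots,\omega_{T-1})$. Let $Q(\omega)$ collect all nonconstant monomials up to a chosen degree in each $\omega_j$. Then

$$Q(\omega^+)=P(u)Q(\omega)+P_0(u),$$

with $P$ and $P_0$ polynomial.

An entry of $Q(\omega^+)$ with largest lag $j$ depends only on an entry of $Q(\omega)$ with largest lag $j-1$, or on a constant if $j=1$. Rescaling entries of lag $j$ by the $j$th power of a small number therefore makes $\|P(u)\|\le\rho_1$ on $\mathbb U$.

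We use the lifting $\phi(\chi)=(x_0,\Lambda Q(\omega))$, where $\Lambda$ is chosen last. Write $z=(x,\Lambda q)$, with nominal dynamics $q^+=P(u)q+P_0(u)$. The residual in this block is zero.

*Step 2: case (a).* The admissible backward trajectories form a compact set that projects injectively onto their inputs. Their endpoint $x_0$ is thus a continuous function of the past input. By the Stone–Weierstrass theorem, it is within $\varepsilon/4$ of a polynomial $\hat H(\omega)$ in finitely many past inputs. By compactness, $|x_0-\hat H(\omega)|\le\varepsilon/2$ on $\mathcal H_\tau$ for large $\tau\ge T$.

Write $\hat H(\omega)=\mathcal L(Q(\omega))$ with $\mathcal L$ affine, and use the model $x^+=\mathcal L(q^+)$. Its residual is at most $\varepsilon/2$, and $\|A(u)\|\le\rho_1+O(1/\Lambda)$. For large $\Lambda$, (11) and (4) hold on the whole space with $M=I$ and $K=0$.

*Step 3: the model in case (b).* Constants $\kappa$, and those in $O(\lambda^T)$, are independent of $T$ and of the weights introduced below.

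Fix $s^\circ\in\mathbb S$, and let $H(\omega)$ be the state reached from $s^\circ$ under $\omega_T,\dots,\omega_1$. The difference $H(\omega^+)-g(H(\omega),u)$ compares two trajectories with the same $T$ inputs, started at $s^\circ$ and $g(s^\circ,\omega_T)$. Their distance after $l$ steps is at most $\kappa\lambda^l$.

The difference and its derivative in $\omega_T$ are therefore $O(\lambda^T)$. For the input applied at step $i$, telescoping the two Jacobian products bounds the derivative by

$$\kappa\sum_{l=i+1}^{T-1}\lambda^{T-l-1}\lambda^l\lambda^{l-i-1}+\kappa\lambda^{T-i-1}\lambda^i=O(\lambda^T).$$

Approximate $H(\omega)$ and $h(H(\omega),u)$ in $C^1$ by polynomials $\hat H$ and $\hat h$, with error at most $\lambda^T$. Choose them close enough that $\hat H(\mathbb U^T)\subset\operatorname{int}\mathbb S$, and that

$$E(\omega,u):=\big(\hat H(\omega^+)-g(\hat H(\omega),u),\ \ \hat h(\omega,u)-h(\hat H(\omega),u)\big)$$

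and each of its first partial derivatives are $O(\lambda^T)$.

Write $\hat H(\omega)=\mathcal L(Q(\omega))$ and $\hat h(\omega,u)=\mathcal L'(Q(\omega),u)$, with $\mathcal L,\mathcal L'$ affine in $Q$. Take $\tau=T$ and the model

$$s^+=\mathcal L(q^+),\qquad y^+=A_Vy+\mathcal L'(q,u).$$

Every admissible history satisfies $|s_0-H(\omega)|=O(\lambda^T)$. We can therefore take for $\mathbb W$ a ball of radius $O(\lambda^T)$.

*Step 4: the metric.* Read $\omega$ linearly from the degree-one entries of $q$, and define

$$p:=q-Q(\omega),\qquad\sigma:=s-\mathcal L(q),\qquad\xi:=(\mathcal L(q),y).$$

The nominal dynamics shift $\omega$ exactly and give $p^+=P(u)p$ and $\sigma^+=0$. For weights $\epsilon_1,\Lambda_1>0$, put

$$a_1:=|\delta\xi|_{M_0(\xi)},\qquad a_2^2:=\epsilon_1^2\sum_{j=1}^T\rho_1^{2j}|\delta\omega_j|^2,\qquad a_3:=\Lambda_1|\delta p|.$$

Define the metric and the gain by

$$|\delta z|_M^2:=a_1^2+a_2^2+a_3^2+|\delta\sigma|^2,\qquad K(z)\delta z:=K_0(\xi)\delta\xi.$$

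The metric is positive definite, because $(\sigma,y,\omega,p)$ are coordinates on the lifted space. Since $|\delta x|\le|\delta\xi|+|\delta\sigma|$, (4) holds with $c$ depending only on $M_0$ and $K_0$.

First consider points with $q\in Q(\mathbb U^T)$, and disturbances whose $q$-block vanishes. There $\xi^+=f(\xi,u)+O(\lambda^T)$, and

$$\delta\xi^+=(J+GK_0)\delta\xi+DE\,(\delta\omega,\delta u)+e,\qquad|e|\le\kappa_T|\delta p|,$$

where $\kappa_T$ may depend on $T$. Use (10), the Lipschitz continuity of $M_0$, and $\sum_j|\delta\omega_j|\le T\rho_1^{-T}a_2/\epsilon_1$. This yields $\delta\sigma^+=0$ and

$$\begin{aligned}a_1^+&\le(\rho_0+\kappa\lambda^T)\,a_1+\kappa\epsilon_1^{-1}T(\lambda/\rho_1)^T a_2+\kappa\kappa_T\Lambda_1^{-1}a_3,\\a_2^+&\le\kappa\epsilon_1a_1+\rho_1a_2,\\a_3^+&\le\rho_1a_3.\end{aligned}\tag{12}$$

Choose $\epsilon_1$ small, then $T$ large, then $\Lambda_1$ large. The coefficient matrix in (12) then has spectral norm less than $\rho_2$, and $\mathbb W$ has radius at most $\varepsilon$.

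*Step 5: the domain.* Let $\mathbb D$ be the set of states reachable from $\phi(\mathcal H_T)$, in zero or more steps, with $u\in\mathbb U$ and $w\in\mathbb W$. This set is robustly invariant.

The disturbance acting on $q$ is $O(1/\Lambda)$, and $\|P(u)\|\le\rho_1$. Hence $q$ stays within $O(1/\Lambda)$ of $Q(\mathbb U^T)$ on $\mathbb D$. In particular, $\mathcal L(q)\in\mathbb S$ for large $\Lambda$.

Apart from $M_0$ and $K_0$, the coefficients in Step 4 are smooth functions of $q$, $u$ and the disturbance on $q$. Moreover, $M_0$ is Lipschitz, $K_0$ is bounded, and (10) holds at the actual point $\xi$. Thus (12) holds throughout $\mathbb D$ with additional terms $O(1/\Lambda)(a_1+a_2+a_3)$. For large $\Lambda$, this gives the contraction in (11).

Finally, $|\delta q|\le|\delta z|/\Lambda$. Increasing $\Lambda$ further gives $M\preceq\bar mI$, with $\bar m$ depending only on $M_0$. ∎

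By Lemma 1(a), these certificates give causal tubes without any additional lifted constraint. When the linear part is stable, the results combine into a full equivalence.

**Corollary 2.** Let Assumption 1 hold with $A_V$ Schur stable, which includes $V=\{0\}$. The following are equivalent.

- (i) $r^*=0$ on every operating set.
- (ii) Every operating set admits lifted models with RCCMs on all of $\mathbb R^{n_z}$ and arbitrarily small certified radius.
- (iii) Each bounded past input generates at most one bounded backward trajectory.

In this case the certificates can be taken with $K=0$.

*Proof.* Under (i), Theorem 3 shows that two bounded backward trajectories with a common bounded input differ by a bounded backward solution of $y^+=A_Vy$. Such a solution is zero, so (iii) holds. Theorem 4(a) gives (iii)⇒(ii), and Lemma 1 gives (ii)⇒(i). ∎

For these plants, thin lifted tubes exist only when ancillary feedback is unnecessary.

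## VI. Example

The benchmark of [5] is

$$\dot x_1=x_2,\qquad\dot x_2=-9.81\sin x_1-0.3x_2+u\cos x_1,$$

discretized by the classical fourth-order Runge–Kutta method with step $1/30$. Its constraints are $|x_1|\le2$, $|x_2|\le3$ and $|u|\le25$.

**Proposition 1.** Every lifted model on this operating set has a reference with $\bar u=21.5$, $|\bar x_1|\le1.15$ and $\bar x_2=0$ that no plant trajectory follows with

$$|x_1-\bar x_1|\le0.85,\qquad|x_2|\le3,\qquad|u-\bar u|\le3.5.$$

In particular, $r^*\ge0.85$.

*Proof.* For $u=21.5$, the plant has two admissible equilibria, with angles

$$\vartheta=\arctan(21.5/9.81)\approx1.1427\qquad\text{and}\qquad\vartheta-\pi\approx-1.9989.$$

Let $z^a,z^b$ be their lifted constant histories, and put $\bar z_k=(1-\theta_k)z^a+\theta_kz^b$, with $\theta_0=0$. The disturbance is a convex combination of two residuals, plus $(\theta_{k+1}-\theta_k)(z^b-z^a)$. It lies in $\mathbb W$ if $\theta_k$ varies slowly. Move the reference angle from $\vartheta$ to $-0.4$ in this way, and hold it there.

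During the hold, a tracking trajectory has $x_1\in[-1.25,0.45]$, $|x_2|\le3$ and $u\in[18,25]$. By induction over the Runge–Kutta stages, all stage velocities have modulus at most $4$, since $3+(27+1.2)/30<4$. All stage angles $\varphi$ therefore lie in $[-1.39,0.59]$. On this interval,

$$u\cos\varphi-9.81\sin\varphi\ge18\cos\varphi-9.81\sin\varphi>9.$$

The left side is the time derivative of $x_2+0.3x_1$, and the Runge–Kutta weights are positive and sum to one. Hence $x_2+0.3x_1$ increases by more than $0.3$ at every step. For a long enough hold, this contradicts the bounds on the state. ∎

This reference satisfies the constraints tightened by $0.85$ in angle and $3.5$ in input. The constants reported in [5] correspond to tightenings of about $0.72$ and $5.3$. Provided that $\mathbb W$ covers the residuals on the whole constraint set, no dictionary, metric or sampling strategy can keep that angle tightening and reduce the input tightening to $3.5$.

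## VII. Conclusion

For lifted models with a linear read-out and convex disturbance and constraint sets, the optimal tube radius is a property of the plant, given by (5). It vanishes exactly when the plant is trackable and its Jensen gap is zero. For analytic, accessible plants with bounded Jacobians, a zero gap on all operating sets means a forgetting system that drives a linear one. Under Assumption 2, such cascades have lifted RCCMs with arbitrarily thin tubes.

Two questions remain open. When $A_V$ is not Schur stable, we construct RCCMs only under exponential forgetting on an invariant set, which is stronger than the necessary condition in Theorem 3. We also do not determine when thin certificates can be obtained without input delays, or with dynamics that are affine in the input.
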